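\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,parskip,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Prog}{\mathcal{P}}
\newcommand{\Ont}{\mathcal{O}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\ALC}{\mathcal{ALC}}
\newcommand{\ALCI}{\mathcal{ALCI}}
\newcommand{\um}{\mathbin{\cup^{-}}}
\newcommand{\im}{\mathbin{\cap^{-}}}
\newcommand{\Not}{\mathbf{not}\;}
\newcommand{\dl}{\models_{\mathsf{DL}}}
\newcommand{\ndl}{\not\models_{\mathsf{DL}}}
\newcommand{\query}{\mathit{query}}
\newcommand{\links}{\mathit{links}}
\newcommand{\test}{\mathit{test}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\HB}{\mathit{HB}}
\newcommand{\At}{\mathit{At}}
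\newcommand{\ok}{\mathit{ok}}
\newcommand{\e}{\bm{e}}

\title{A Horn--Krom Dichotomy for the Well-Supported Semantics\\
of Description Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Description logic programs let nonmonotonic rules query an ontology.
Shen's well-supported semantics excludes circular justifications by testing each query on exponentially many interpretations.
Its consistency problem can be $\Sigma_2^P$-complete even when ontology reasoning is tractable.
This cost has prompted both a replacement semantics and syntactic restrictions on programs.

We determine which ontology languages incur the cost, for programs that query concept and role assertions and whose concept expressions are named in the ontology.
We define Horn and Krom ontologies by the shape of their minimal inconsistent sets of assertions.
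Over tractable languages of such ontologies, which include the logics behind the three OWL~2 profiles, consistency under Shen's semantics is NP-complete however the input operators are combined.
For every other tractable language it is $\Sigma_2^P$-complete, provided that the language allows axioms $\exists R.A\sqsubseteq B$ and its ontologies mention no individuals and are preserved by disjoint unions.
Over $\ALC$, the data complexity rises to $\Sigma_3^P$-complete.
For ground programs over Horn or Krom ontologies, we also remove the nonmonotonic input operator by a polynomial, modular translation.
This gives their well-supported semantics a reduct characterization and an embedding into hybrid MKNF.
\end{abstract}

\section{Introduction}

A DL program (description logic program)~\cite{eiter} is a logic program whose rule bodies may consult an ontology.
Each consultation is made by a DL-atom, which hands some assertions to the ontology and asks whether a query follows.
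For example, $DL[S\uplus p,\,S'\im p;\,Q](t)$ asserts $S(e)$ for each true atom $p(e)$, asserts $\neg S'(e)$ for each false one, and asks for $Q(t)$.
Because the operator $\im$ reacts to falsity, a DL-atom need not be monotone.
Under the original semantics, such atoms let conclusions justify themselves.

Shen~\cite{shen} removes these circular justifications.
Under Shen's well-supported semantics, a rule fires only if its body holds in every interpretation between what has been derived so far and the candidate answer set.
There are exponentially many such interpretations.
Deciding whether an answer set exists is $\Sigma_2^P$-complete when single queries are only assumed to take polynomial time~\cite{antic,ky}, one level above ordinary answer set programming.

Killen and You~\cite{ky} ask where this extra complexity comes from.
They show that it disappears for \emph{aligned} programs, in which no DL-atom reacts to both the truth and the falsity of a predicate.
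For the remaining programs they propose the \emph{bound} semantics, which stays in NP and has a reduct, but gives up some well-supported answer sets.
They leave open whether either semantics can be expressed in hybrid MKNF~\cite{mr}.

In this work, we keep Shen's semantics, allow unaligned programs, and locate the complexity in the ontology language.
What matters is the shape of an ontology's \emph{conflicts}, the minimal sets of assertions that contradict it.
Roughly, an ontology is \emph{Horn} if each conflict has at most one negative assertion, and \emph{Krom} if each has at most two assertions besides positive role assertions.
We consider DL-atoms that query assertions, and we count any concept expressions they use as part of the ontology.
Our contributions are the following.
\begin{enumerate}
\item Over a tractable language of Horn or Krom ontologies, the consistency problem is NP-complete (Theorem~\ref{thm:np}).
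This covers the logics behind OWL~2 EL, QL and RL.
\item For every other tractable language it is $\Sigma_2^P$-complete, already for a fixed ontology and fixed rules with one DL-atom (Theorem~\ref{thm:dichotomy}).
Here we assume that the language allows axioms $\exists R.A\sqsubseteq B$, and that its ontologies mention no individuals and are preserved by disjoint unions.
Apart from this, they may be arbitrary first-order theories.
\item For languages of $\ALCI$ ontologies in normal form that allow the same axioms, the data complexity is complete for NP, $\Sigma_2^P$ or $\Sigma_3^P$ (Theorem~\ref{thm:trichotomy}).
For $\ALC$ it is $\Sigma_3^P$-complete.
If negated DL-atoms are aligned, a dichotomy holds even for each single $\ALCI$ ontology and finite input vocabulary (Theorem~\ref{thm:single}).
\item Over Horn and Krom ontologies, $\im$ can be eliminated from ground programs by a polynomial, modular translation that leaves the ontology untouched (Theorem~\ref{thm:translation}).
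Hence Shen's semantics embeds into hybrid MKNF for these ontologies.
The bound semantics embeds for all ontologies.
Over $\ALC$, Shen's semantics has no data-independent embedding into DL-safe hybrid MKNF over a logic with coNP data complexity, unless the polynomial hierarchy collapses (Corollary~\ref{cor:mknf}).
\end{enumerate}

After the preliminaries (\ref{sec:prelim}), we motivate and define the two classes of ontologies (\ref{sec:why}), prove the upper bound (\ref{sec:upper}) and the lower bound (\ref{sec:lower}), treat expressive ontologies (\ref{sec:alc}), and give the translation (\ref{sec:reduct}).
We close with related work and the questions that remain (\ref{sec:discussion}).

\section{Preliminaries}\label{sec:prelim}

Our notation follows~\cite{ky}.
An \emph{ontology} $\Ont$ is a finite set of first-order sentences over concept names, role names and individuals.
An \emph{assertion} is a ground literal $A(a)$, $\neg A(a)$, $R(a,b)$ or $\neg R(a,b)$.
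A \emph{language} $\Lang$ is a nonempty set of ontologies.
It is \emph{tractable} if satisfiability of $\Ont\cup K$ can be decided in polynomial time, given $\Ont\in\Lang$ and a finite set $K$ of assertions.
This is the assumption under which~\cite{ky} analyzes complexity.

A \emph{DL-atom} has the form $\phi=DL[S_1\,\mathrm{op}_1\,p_1,\dots,S_m\,\mathrm{op}_m\,p_m;\,Q](\bm c)$.
Each $S_i$ is a concept or role name, each \emph{input predicate} $p_i$ is a program predicate of the same arity, each $\mathrm{op}_i$ is $\uplus$, $\um$ or $\im$, and $Q(\bm c)$ is an assertion.
The atom is \emph{aligned} if no predicate occurs in it both with $\im$ and with another operator.

A concept expression $C$ in a DL-atom is replaced by a fresh name $A$.
We add $A\sqsubseteq C$ to the ontology for an input $C\uplus p$ or a query $\neg C$.
We add $C\sqsubseteq A$ for an input $C\um p$ or $C\im p$, or a query $C$.
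This does not change the truth value of any DL-atom, and our hypotheses always refer to the ontology with these axioms added.
We do not consider equality or inclusion queries.

A \emph{DL program} $\Prog$ over $\Ont$ is a finite set of ground rules $h\leftarrow b_1,\dots,b_k,\Not c_1,\dots,\Not c_l$, where $h$ is an atom and the $b_i$ and $c_j$ are atoms or DL-atoms.
A constraint $\leftarrow B$ abbreviates $f\leftarrow B,\Not f$ with $f$ fresh.
The Herbrand base $\HB$ consists of the atoms in $\Prog$ and all atoms built from an input predicate and the constants of $\Prog$.
An \emph{interpretation} is a subset of $\HB$, and a \emph{range} is a pair $(E,I)$ of interpretations with $E\subseteq I$.

\begin{definition}
For a DL-atom $\phi$ and an interpretation $F$, let
\begin{align*}
\query^{\cup}_\phi(F)&\coloneqq\{S(\e)\mid S\uplus p\in\phi,\ p(\e)\in F\}\cup\{\neg S(\e)\mid S\um p\in\phi,\ p(\e)\in F\},\\
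\query^{\cap}_\phi(F)&\coloneqq\{\neg S(\e)\mid S\im p\in\phi,\ p(\e)\in\HB\setminus F\},
\end{align*}
and let $\query_\phi(F)$ be their union.
We write $F\dl\phi$ if $\Ont\cup\query_\phi(F)\models Q(\bm c)$.
Plain atoms, $\mathbf{not}$ and rule bodies are evaluated in $F$ as usual.
Finally, $(E,I)\dl\omega$ means that $F\dl\omega$ whenever $E\subseteq F\subseteq I$.
\end{definition}

A range satisfies a body exactly when it satisfies each literal in the body.
Let $\Gamma_\Prog(E,I)$ be the set of heads of rules whose bodies are satisfied by $(E,I)$.
This set grows with $E$.
So if $\Gamma_\Prog(I,I)\subseteq I$, then $\Gamma_\Prog(\cdot,I)$ is a monotone operator on the subsets of $I$.

\begin{definition}[Shen~\cite{shen}, strong variant]
An interpretation $I$ is a \emph{well-supported answer set} of $\Prog$ if $\Gamma_\Prog(I,I)\subseteq I$ and $I$ is the least fixpoint of $\Gamma_\Prog(\cdot,I)$.
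Equivalently, $I$ is the only set $E\subseteq I$ with $\Gamma_\Prog(E,I)\subseteq E$.
\end{definition}

The \emph{consistency problem} for $\Lang$ asks, given $\Ont\in\Lang$ and $\Prog$, whether a well-supported answer set exists.
For \emph{data complexity}, we fix the ontology and a set of rules with variables, which stand for their ground instances, and the input is a set of facts.
The data complexity is complete for a class if all these problems are in the class and one of them is hard for it.
In both senses, consistency is NP-hard even without DL-atoms~\cite{degv}.

All our upper bounds use one algorithm: guess $I$, check $\Gamma_\Prog(I,I)\subseteq I$, and iterate $\Gamma_\Prog(\cdot,I)$ from $\emptyset$.
It runs in nondeterministic polynomial time, apart from the \emph{range tests} $(E,I)\dl\phi$ and $(E,I)\dl\Not\phi$.
For a tractable language these tests are in coNP, so consistency is in $\Sigma_2^P$.

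\section{The Horn--Krom Boundary}

\subsection{Motivation}\label{sec:why}

An undecided input atom offers a choice between two sets of assertions, so a range looks like a source of arbitrary disjunctions.
However, one side of each choice consists of negative assertions only.
To see the effect, define the \emph{links} of a DL-atom $\phi$ as follows, where $p(\e)$ ranges over $\HB$:
\begin{align*}
\links(\phi)\coloneqq{}&\{S'(\e)\to S(\e)\mid S'\im p\in\phi,\ S\uplus p\in\phi\}\\
{}\cup{}&\{S'(\e)\to\neg S(\e)\mid S'\im p\in\phi,\ S\um p\in\phi\}.
\end{align*}
The aligned DL-atoms are those without links.
The next statement reads inputs as implications, in the manner of the default logic encoding of Wang et al.~\cite{default}.

\begin{proposition}\label{prop:links}
For any ontology, $(E,I)\dl\phi$ iff
\[
\Ont\cup\query^{\cup}_\phi(E)\cup\query^{\cap}_\phi(I)\cup\links(\phi)\models Q(\bm c).
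\]
\end{proposition}
\begin{proof}
We show that a structure $M$ satisfies the three sets added to $\Ont$ iff it satisfies $\query_\phi(F)$ for some $F$ in the range.
If $M\models\query_\phi(F)$, then $M$ satisfies the subsets $\query^{\cup}_\phi(E)$ and $\query^{\cap}_\phi(I)$.
A link for $p(\e)$ has a true conclusion if $p(\e)\in F$, and a false premise otherwise.

Conversely, let $F$ extend $E$ by those $p(\e)\in I$ for which $M\models S'(\e)$ for some $S'\im p\in\phi$.
The links supply the assertions for atoms in $F\setminus E$.
The choice of $F$ supplies those for atoms in $I\setminus F$.
The other assertions of $\query_\phi(F)$ lie in $\query^{\cup}_\phi(E)\cup\query^{\cap}_\phi(I)$.
\end{proof}

\begin{example}
Let $\Ont=\{C\sqsubseteq S,\ C\sqsubseteq S'\}$ and take the rule $p(t)\leftarrow DL[S\um p,\,S'\im p;\,\neg C](t)$.
The link $S'(t)\to\neg S(t)$ and the ontology entail $\neg C(t)$, so $\{p(t)\}$ is a well-supported answer set.
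The bound semantics keeps only the assertions common to the whole range $(\emptyset,\{p(t)\})$.
There are none, so it loses this answer set.
\end{example}

Every link is a clause that is both Horn (at most one positive literal) and Krom (at most two literals).
This suggests that ranges are harmless for ontologies that behave like Horn formulas or like Krom formulas.
We make this precise without referring to syntax.

\begin{definition}\label{def:shape}
A \emph{conflict} of $\Ont$ is a $\subseteq$-minimal finite set $K$ of assertions such that $\Ont\cup K$ is unsatisfiable.
Suppose that $K$ has $c^+$ positive concept assertions, $c^-$ negative concept assertions and $r^-$ negative role assertions.
Its \emph{shape} is $(s,t)\coloneqq(c^++r^-,\ c^-+r^-)$.
The ontology is
\begin{itemize}
\item \emph{Horn} if $t\le1$ for every conflict,
\item \emph{Krom} if $s+t\le2$ for every conflict, and
\item \emph{dual Horn} if $s\le1$ for every conflict.
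\end{itemize}
\end{definition}

Positive role assertions are not counted.
A negative role assertion is counted on both sides because Section~\ref{sec:lower} simulates it by one positive and one negative concept assertion.

\begin{proposition}\label{prop:product}
If the models of $\Ont$ are closed under direct products, then $\Ont$ is Horn.
\end{proposition}
\begin{proof}
We use McKinsey's argument~\cite{mckinsey}.
Suppose that a conflict $K$ has distinct negative assertions $\kappa_1,\kappa_2$, and let $M_i\models\Ont\cup(K\setminus\{\kappa_i\})$.
Each positive assertion of $K$ holds in both models, and each negative one holds in at least one.
So $M_1\times M_2\models\Ont\cup K$, a contradiction.
\end{proof}

Products preserve every sentence $\forall\bm x\,(\beta\to\exists\bm y\,\eta)$ in which $\beta$ is a conjunction of atoms and $\eta$ is a conjunction of atoms and equalities, or $\bot$.
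Without datatypes, the logics behind OWL~2 EL, QL and RL~\cite{profiles} can be written in this form.
They are therefore tractable languages of Horn ontologies.
The axiom $\top\sqsubseteq A\sqcup B$ is Krom but not Horn.
The axiom $A\sqsubseteq B\sqcup C$ has a conflict of shape $(1,2)$, so it is neither.

\subsection{Evaluating Ranges Efficiently}\label{sec:upper}

Proposition~\ref{prop:links} does not yet give an algorithm.
The language may be unable to express the links, and the proposition says nothing about negated DL-atoms.
We now evaluate both kinds of literal while using the ontology only as a black box.

Fix a DL-atom $\phi$ with at least one input.
Let $\At$ be the set of atoms in $\HB$ whose predicate is an input of $\phi$.
A \emph{signed atom} is $\alpha$ or $\bar\alpha$ for $\alpha\in\At$, where $\bar{\bar\alpha}=\alpha$.
For a set $X$ of signed atoms, let $\test(X)$ consist of
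\begin{itemize}
\item the complement of the query $Q(\bm c)$,
\item the assertions in $\query^{\cup}_\phi(X\cap\At)$, and
\item $\neg S(\e)$ whenever $S\im p\in\phi$ and $\overline{p(\e)}\in X$.
\end{itemize}

\begin{definition}
A set $X$ of signed atoms is \emph{refuted} if it contains a pair $\alpha,\bar\alpha$ or if $\Ont\cup\test(X)$ is unsatisfiable.
It is \emph{closed} if $\bar\lambda\in X$ for every signed atom $\lambda$ such that $X\cup\{\lambda\}$ is refuted.
We write $\cl(X)$ for the least closed superset of $X$.
\end{definition}

Supersets of refuted sets are refuted.
Hence $\cl(X)$ exists and can be computed with polynomially many satisfiability tests.
We describe a range by
\[
X(E,I)\coloneqq(E\cap\At)\cup\{\bar\alpha\mid\alpha\in\At\setminus I\}.
\]
Note that $F\dl\phi$ iff $X(F,F)$ is refuted.
Our first lemma says that a single case distinction, followed by propagation, is enough.

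\begin{lemma}\label{lem:pos}
Let $\Ont$ be Horn or Krom, and let $X=X(E,I)$.
Then $(E,I)\dl\phi$ iff there is an $\alpha\in\At$ such that $\cl(X\cup\{\alpha\})$ and $\cl(X\cup\{\bar\alpha\})$ are both refuted.
\end{lemma}
\begin{proof}
Suppose that $F\ndl\phi$ for some $F$ in the range.
Then $Z=X(F,F)$ is unrefuted, contains $X$, and contains one sign of every atom.
It is closed: if $Z\cup\{\lambda\}$ is refuted, then $\lambda\notin Z$, so $\bar\lambda\in Z$.
For every $\alpha$, one of the two closures is therefore a subset of $Z$ and is unrefuted.

Conversely, suppose that for every $\alpha$ one of the two closures is unrefuted.
Then their common subset $Y=\cl(X)$ is unrefuted.
We extend $Y$ to an unrefuted set $Z$ that contains one sign of every atom.
Then $F=E\cup(Z\cap\At)$ lies in the range and has $X(F,F)=Z$, so $F\ndl\phi$.
Call $\alpha$ \emph{open} if neither $\alpha$ nor $\bar\alpha$ is in $Y$.
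Since $Y$ is closed and unrefuted,
\begin{equation}\label{eq:open}
\text{neither $\test(Y)$ nor any $\test(Y\cup\{\bar\alpha\})$ with $\alpha$ open contains a conflict.}
\end{equation}

\emph{The Horn case.}
Let $Z=Y\cup\{\bar\alpha\mid\alpha\text{ open}\}$.
All assertions in $\test(Z)\setminus\test(Y)$ are negative.
A conflict inside $\test(Z)$ would use at most one of them, contrary to~\eqref{eq:open}.

\emph{The Krom case.}
Let $\Psi$ be the 2-CNF over the unary atoms of $\At$ that has the clause $\bar\lambda\vee\bar\mu$ whenever $Y\cup\{\lambda,\mu\}$ is refuted.
We allow $\lambda=\mu$.
In the implication graph of $\Psi$, this clause gives the edges $\lambda\to\bar\mu$ and $\mu\to\bar\lambda$.
A closed superset of $Y$ that contains the source of an edge also contains its target.
If $\Psi$ were unsatisfiable, some $\alpha$ and $\bar\alpha$ would be reachable from each other~\cite{apt}.
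Both closures for this $\alpha$ would then be refuted.

So $\Psi$ has a model $\sigma$, which we regard as a set of signed atoms.
It agrees with $Y$, because each unary signed atom in $Y$ is a unit clause of $\Psi$.
Let
\[
Z=Y\cup\sigma\cup\{\bar\beta\mid\beta\text{ open and binary}\},
\]
and suppose that $K\subseteq\test(Z)$ is a conflict.
The positive role assertions of $K$ lie in $\test(Y)$.
If $K$ has a negative role assertion, then by the Krom bound all its other members are positive role assertions.
This contradicts~\eqref{eq:open}.
Otherwise $K$ has at most two further members, which are concept assertions.
Then $Y\cup\sigma'$ is refuted for some $\sigma'\subseteq\sigma$ with $|\sigma'|\le2$.
This is impossible because $Y$ is unrefuted and $\sigma$ satisfies $\Psi$.
\end{proof}

For a negated DL-atom, only the interpretations near the top of the range matter.

\begin{lemma}\label{lem:neg}
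Let $\Ont$ be Horn or Krom.
Then $(E,I)\dl\Not\phi$ iff $I\setminus D\ndl\phi$ for every $D\subseteq\At\setminus E$ with $|D|\le2$.
\end{lemma}
\begin{proof}
Each such $I\setminus D$ lies in the range, which gives one direction.
For the other, suppose that $F\dl\phi$ for some $F$ in the range.
Take a conflict $K\subseteq\test(X(F,F))$.
It has at most two negative assertions.
For each member of $K\cap\query^{\cap}_\phi(F)$, choose an atom of $\At\setminus F$ that produces it, and let $D$ be the set of chosen atoms.
Then $|D|\le2$, $D\cap E=\emptyset$ and $F\subseteq I\setminus D$.
It follows that $\query_\phi(I\setminus D)$ contains both $\query^{\cup}_\phi(F)$ and $K\cap\query^{\cap}_\phi(F)$.
Together with the complement of the query, it contains $K$.
Hence $I\setminus D\dl\phi$.
\end{proof}

By the two lemmas, every range test reduces to polynomially many ordinary satisfiability tests.
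A DL-atom without inputs needs just one.
The procedure does not have to know which of the two properties the ontology has.
With the algorithm of Section~\ref{sec:prelim}, we obtain the following.

\begin{theorem}\label{thm:np}
Let $\Lang$ be a tractable language in which every ontology is Horn or Krom.
Then range tests take polynomial time, and the consistency problem for $\Lang$ is NP-complete.
\end{theorem}

\subsection{A Matching Lower Bound}\label{sec:lower}

We next show that any failure of both properties can be turned into hardness.
For this, we must be able to copy a conflict and to connect the copies.

\begin{definition}
An ontology is \emph{local} if it mentions no individuals and its models are closed under finite disjoint unions.
A \emph{wire} is an axiom $\exists R.A\sqsubseteq B$, where $R$, $A$ and $B$ are names.
A language is \emph{standard} if its ontologies are local and it is closed under adding wires.
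\end{definition}

Every $\mathcal{SHIQ}$ TBox is local, and adding wires preserves locality.
Say that a propositional clause has \emph{shape} $(s,t)$ if it is written with $s$ negative and $t$ positive literals, repetitions allowed.
A conflict lets the data express any clause of the same shape.

\begin{lemma}\label{lem:sim}
Let $\Ont$ be local and satisfiable, let $K_1,\dots,K_m$ be conflicts of shapes other than $(0,0)$, and let $\mathcal V$ be a finite set of fresh concept names.
There is an extension $\Ont'$ of $\Ont$ by finitely many wires with the following property.

Let $\Theta$ be a CNF whose variables are ground atoms over $\mathcal V$ and in which each clause has the shape of some $K_j$.
In polynomial time one can compute a set $G_\Theta$ of positive role assertions, using a fixed set of role names and some auxiliary individuals, such that
\[
\Ont'\cup G_\Theta\cup L\text{ is satisfiable}\quad\text{iff}\quad\Theta\wedge\textstyle\bigwedge L\text{ is propositionally satisfiable.}
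\]
Here $L$ is any finite set of assertions over $\mathcal V$ whose positive members mention no auxiliary individual.
\end{lemma}
\begin{proof}
\emph{Removing negative role assertions.}
For each $\neg R(a,b)$ in each $K_j$, take fresh concept names $B$ and $C$.
Add the wire $\exists R.B\sqsubseteq C$, and replace the assertion by $B(b)$ and $\neg C(a)$.
Call the extended ontology $\Ont_1$.
A conflict $K_j$ of shape $(s,t)$ becomes a set $G_j$ of positive role assertions together with concept assertions $\ell_1,\dots,\ell_{s+t}$, of which $s$ are positive and $t$ are negative.

This set is unsatisfiable with $\Ont_1$, since $B(b)$, $\neg C(a)$ and the wire imply $\neg R(a,b)$.
It becomes satisfiable when any $\ell_i$ is dropped.
To see this, drop from $K_j$ the assertion that $\ell_i$ came from, and take a model of the rest and $\Ont$.
For each negative role assertion $\neg R(a,b)$ that remains, interpret $B$ as $\{b\}$ and $C$ as $\exists R.B$.
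If $\ell_i$ is a new assertion $B(b)$, make its $B$ and $C$ empty.
If $\ell_i$ is a new assertion $\neg C(a)$, make its $B$ and $C$ the whole domain.
The names introduced for other conflicts are empty.

\emph{Connecting the copies.}
For each $j$, each of its assertions $\ell_i$ and each $V\in\mathcal V$, take a fresh role name $W=W_{j,i,V}$.
If $\ell_i=A(a)$, add the wire $\exists W.V\sqsubseteq A$.
If $\ell_i=\neg A(a)$, add the wire $\exists W.A\sqsubseteq V$.
This defines $\Ont'$.

For each clause of $\Theta$, choose a $K_j$ of its shape and copy $G_j,\ell_1,\dots,\ell_{s+t}$ onto new auxiliary individuals.
Put the copy of $G_j$ into $G_\Theta$.
Match the literals of the clause bijectively with the $\ell_i$ as follows.
A literal $\neg V(x)$ is matched with some $\ell_i=A(a)$, and we add $W_{j,i,V}(a,x)$ to $G_\Theta$.
A literal $V(x)$ is matched with some $\ell_i=\neg A(a)$, and we add $W_{j,i,V}(x,a)$.
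In both cases, the wire applied to this edge says exactly:
\begin{equation}\label{eq:wire}
\text{if the literal is false, then its partner $\ell_i$ is true.}
\end{equation}

\emph{Correctness.}
Since $\Ont_1$ mentions no individuals, no model of $\Ont'\cup G_\Theta$ satisfies all the $\ell_i$ of a copy.
By~\eqref{eq:wire}, every such model satisfies $\Theta$.

Conversely, take an assignment that satisfies $\Theta$ and $L$.
For each clause, choose a true literal, and take a model of $\Ont_1$ and of the clause's copy without that literal's partner.
For each non-auxiliary individual, take a separate model of $\Ont_1$ and an element of it.
The disjoint union of these models satisfies $\Ont_1$.
Let each $V\in\mathcal V$ hold at exactly those non-auxiliary $x$ for which $V(x)$ is assigned true.
Let each role $W_{j,i,V}$ consist of exactly the asserted edges.
Then $L$ holds, and~\eqref{eq:wire} holds for every edge.
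So we have a model of $\Ont'\cup G_\Theta\cup L$.
\end{proof}

We combine this simulation with a saturation program in the style of Eiter and Gottlob~\cite{eg}.

\begin{proposition}\label{prop:hard}
Let $\Ont$ be local and neither Horn nor Krom.
\begin{enumerate}
\item There are an extension of $\Ont$ by wires and a fixed set of rules, with one DL-atom occurring positively, whose data complexity is $\Sigma_2^P$-hard.
\item If $\Ont$ is also not dual Horn, there are such an extension and a fixed set of rules, with one DL-atom occurring under $\mathbf{not}$, whose data complexity is $\Sigma_3^P$-hard.
\end{enumerate}
\end{proposition}
\begin{proof}
We reduce from $\exists X\,\forall Y\,\neg\psi$ in the first case and from $\exists X\,\forall Y\,\exists Z\,\psi$ in the second.
Here $X,Y,Z$ are disjoint sets of Boolean variables and $\psi$ is a 3-CNF.
These problems are complete for $\Sigma_2^P$ and $\Sigma_3^P$, respectively~\cite{wrathall}.
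In the first case, put $Z=\emptyset$.

The ontology has a conflict with $t\ge2$ and one with $s+t\ge3$.
In the second case it also has one with $s\ge2$.
It is satisfiable, as it has a nonempty conflict.
Apply Lemma~\ref{lem:sim} to these conflicts and $\mathcal V=\{V_0,V_1,V_2,V_3\}$.

Regard the Boolean variables as individuals, and let $o$ be another individual.
Write $(v^0,v^1)$ for $(V_0(v),V_1(v))$ if $v\in X\cup Y$, and for $(V_2(v),V_3(v))$ if $v\in Z$.
Our DL-atom will always assert $V_2(o)$ and $\neg V_1(o)$.
We can thus pad clauses with the false literals $\neg V_2(o)$ and $V_1(o)$, and by repeating literals.
Let $\Theta$ consist of the following clauses.
\begin{itemize}
\item For every variable $v$, the clause $v^0\vee v^1$, padded to the shape with $t\ge2$.
\item For every $v\in Z$, the clause $\neg v^0\vee\neg v^1$, padded to the shape with $s\ge2$.
\item Every clause of $\psi$, written in the shape with $s+t\ge3$.
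To do so, repeat literals until there are $s+t$ of them.
Then write each literal $v$ as $v^1$ or $\neg v^0$, and each literal $\neg v$ as $v^0$ or $\neg v^1$, as the shape requires.
\end{itemize}

Let $R_1,\dots,R_k$ be the role names that Lemma~\ref{lem:sim} uses for $G_\Theta$, let $Q$ be a fresh concept name, and let
\[
\phi=DL[R_1\uplus g_1,\dots,R_k\uplus g_k,\ V_2\uplus u,\ V_0\um p,\ V_1\im p;\ Q](o).
\]
Let $\omega$ be $\phi$ in the first case and $\Not\phi$ in the second.
The fixed rules are
\begin{align*}
p(v)&\leftarrow x(v),\Not n(v) & p(v)&\leftarrow y(v),\ok & &\leftarrow\Not\ok\\
n(v)&\leftarrow x(v),\Not p(v) & \ok&\leftarrow\omega.
\end{align*}
The facts are $u(o)$, $x(v)$ for $v\in X$, $y(v)$ for $v\in Y$, and $g_i(a,b)$ for $R_i(a,b)\in G_\Theta$.

For $T\subseteq X$, let $E_T$ consist of the facts, $p(v)$ for $v\in T$, and $n(v)$ for $v\in X\setminus T$.
Let $I_T=E_T\cup\{\ok\}\cup\{p(v)\mid v\in Y\}$.
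An answer set satisfies all rules and contains only derivable atoms, so it is some $I_T$.
Each $I_T$ satisfies all rules.
The iteration for $I_T$ derives $E_T$ without using $\ok$, and it derives all of $I_T$ once it has $\ok$.
If $(E_T,I_T)\ndl\omega$, it stops at $E_T$.
Hence $I_T$ is an answer set iff $(E_T,I_T)\dl\omega$.

An interpretation $F$ in this range defines the assignment that makes $v\in X\cup Y$ true iff $p(v)\in F$.
These assignments are exactly the extensions of $T$ to $Y$.
The DL-atom asserts $\neg v^0$ if $v$ is true and $\neg v^1$ if $v$ is false.
With the first two groups of clauses, this makes $v^0$ the negation of $v^1$ for every $v$.
It also fixes $v^1$ to the value of $v$ on $X\cup Y$, and leaves $v^1$ free on $Z$.
Since $Q$ is fresh, Lemma~\ref{lem:sim} shows that $F\ndl\phi$ iff the assignment of $F$ satisfies $\exists Z\,\psi$.
So an answer set exists iff the quantified formula is true.
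\end{proof}

A standard language contains all wire extensions of its ontologies.
Theorem~\ref{thm:np}, Proposition~\ref{prop:hard} and the upper bound of Section~\ref{sec:prelim} now give our main result.

\begin{theorem}\label{thm:dichotomy}
Let $\Lang$ be a tractable standard language.
If every ontology in $\Lang$ is Horn or Krom, the consistency problem for $\Lang$ is NP-complete.
Otherwise it is $\Sigma_2^P$-complete.
The same holds for data complexity.
\end{theorem}

\subsection{Expressive Ontologies}\label{sec:alc}

We now drop tractability and consider $\ALCI$ ontologies, by which we mean finite sets of concept inclusions.
They are local.

We recall the usual type construction; see~\cite{lw,bclw}.
Fix such an ontology $\Ont$ and a finite set $\Sigma$ of names.
A \emph{type} records which subconcepts of $\Ont$ and which concept names of $\Sigma$ hold at some element of some model of $\Ont$.
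A pair of types is \emph{$R$-compatible} if some model of $\Ont$ has an $R$-edge with these types at its ends.
Types and compatibility are computable.
Suppose that individuals are given types that are compatible along a set $G$ of positive role assertions.
By joining tree-shaped models at their roots, one obtains a model of $\Ont$ in which the individuals are distinct, have these types, and are related by exactly the edges in $G$.

In particular, satisfiability with a fixed $\Ont$ is in NP.
Range tests are then in $\Pi_2^P$, and consistency is in $\Sigma_3^P$.
The ontology $\{A\sqsubseteq B\sqcup C,\ B\sqcap C\sqsubseteq\bot\}$ has conflicts of shapes $(1,2)$ and $(2,0)$, so Proposition~\ref{prop:hard} gives a matching lower bound.

\begin{corollary}\label{cor:alc}
Over $\ALC$ and over $\ALCI$, the data complexity of consistency is $\Sigma_3^P$-complete.
\end{corollary}

An ontology is in \emph{normal form} if its axioms have the forms
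\[
A_1\sqcap\dots\sqcap A_m\sqsubseteq B_1\sqcup\dots\sqcup B_n,\qquad A\sqsubseteq\exists R.B,\qquad\exists R.A\sqsubseteq B,
\]
where $m,n\ge0$, the $A$'s and $B$'s are concept names, and $R$ is a role name or its inverse.
Every $\ALCI$ ontology has a conservative extension in normal form.

\begin{lemma}\label{lem:normal}
For $\Ont$ in normal form, each of the properties Horn, Krom and dual Horn is decidable.
If $\Ont$ has one of them, then $\{\Ont\}$ is tractable.
\end{lemma}
\begin{proof}
Call a conflict \emph{basic} if it consists of concept assertions about one individual, using names from $\Ont$.
Up to the choice of the individual, there are finitely many basic conflicts, and they can be computed.

Let $K$ be a finite set of assertions without a complementary pair.
Let $\Phi_K$ be the propositional formula with a clause excluding each basic conflict at each individual of $K$, and with the clause $A(b)\to B(a)$ for each axiom $\exists R.A\sqsubseteq B$ and each $R$-edge from $a$ to $b$ asserted in $K$.
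We claim that $\Ont\cup K$ is satisfiable iff $\Phi_K$ is satisfiable together with the concept assertions of $K$.
The forward direction is clear.
Conversely, a solution gives each individual a set of names that is realized at the root of a tree-shaped model of $\Ont$.
Join these roots by the asserted edges.
Only an axiom $\exists R.A\sqsubseteq B$ could be violated by a new edge, and $\Phi_K$ prevents this.

If all basic conflicts meet the Horn, Krom or dual Horn bound, then $\Phi_K$ is a Horn, Krom or dual Horn formula, respectively.
This gives tractability.
Moreover, a minimal set of literals contradicting such a formula has, respectively, at most one negative literal, at most two literals, or at most one positive literal.
This follows because the models of the formula are closed under conjunction, majority or disjunction~\cite{schaefer}.
By the claim, the only conflicts with a negative role assertion are complementary pairs, and all complementary pairs have shape $(1,1)$.
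So $\Ont$ has one of the three properties iff its basic conflicts meet the corresponding bound.
\end{proof}

Lemma~\ref{lem:normal} lets us apply Theorem~\ref{thm:np}, and the $\Sigma_2^P$ upper bound, to each ontology separately.
Proposition~\ref{prop:hard} supplies the lower bounds.

\begin{theorem}\label{thm:trichotomy}
Let $\Lang$ be a language of $\ALCI$ ontologies in normal form that is closed under adding wires.
The data complexity of consistency is
\begin{enumerate}
\item NP-complete if every ontology in $\Lang$ is Horn or Krom;
\item otherwise $\Sigma_2^P$-complete if every ontology in $\Lang$ is Horn, Krom or dual Horn;
\item otherwise $\Sigma_3^P$-complete.
\end{enumerate}
\end{theorem}

\begin{example}
Each row describes the language of wires and the listed kinds of axiom.
\begin{center}
\begin{tabular}{lll}
Axioms besides wires & Ontologies & Data complexity\\\hline
$A\sqcap B\sqsubseteq C$,\quad $A\sqsubseteq\exists R.B$,\quad $A\sqcap B\sqsubseteq\bot$ & Horn & NP-complete\\
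$\top\sqsubseteq A\sqcup B$,\quad $A\sqcap B\sqsubseteq\bot$ & Krom & NP-complete\\
$A\sqsubseteq B\sqcup C$ & dual Horn & $\Sigma_2^P$-complete\\
$A\sqsubseteq B\sqcup C$,\quad $A\sqcap B\sqsubseteq\bot$ & none in general & $\Sigma_3^P$-complete
\end{tabular}
\end{center}
\end{example}

A single ontology may have a bad conflict and no means of connecting its copies.
Its complexity then depends on more than shapes.
We still obtain a dichotomy if unaligned DL-atoms occur only positively.
For a finite relational structure $\mathfrak B$, the problem $\mathrm{CSP}(\mathfrak B)$ asks whether a given structure maps homomorphically to $\mathfrak B$.
Bulatov~\cite{bulatov} and Zhuk~\cite{zhuk} proved that it is in P if $\mathfrak B$ meets a certain decidable algebraic condition, and NP-complete otherwise.

\begin{theorem}\label{thm:single}
Fix an $\ALCI$ ontology $\Ont$ and a finite set $\Sigma$ of names that contains a concept name.
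Consider ground programs over $\Ont$ whose DL-atoms use only names from $\Sigma$ and whose negated DL-atoms are aligned.
Their consistency problem is NP-complete or $\Sigma_2^P$-complete, according to a decidable condition on $\Ont$ and $\Sigma$.
\end{theorem}
\begin{proof}
Let $\Lambda$ range over the finitely many sets of implications $A\to B$ and $A\to\neg B$ between concept names in $\Sigma$.
Let $\mathfrak B_\Lambda$ be the structure on the types that satisfy $\Lambda$.
It has unary relations for $A$ and $\neg A$ for each concept name $A\in\Sigma$, and the $R$-compatibility relation for each role name $R\in\Sigma$.
Our condition is that every nonempty $\mathfrak B_\Lambda$ meets the Bulatov--Zhuk condition.

By Proposition~\ref{prop:links}, $(E,I)\ndl\phi$ says that $\Ont$ is satisfiable with certain assertions and with $\links(\phi)$.
The role assertions and role links form a propositional Horn formula.
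If it is unsatisfiable, we are done.
Otherwise let $G$ be its least model.
The concept links impose one set $\Lambda$ on every constant.
By the type construction, the whole set is satisfiable iff the constants, with $G$ and the concept assertions, map homomorphically to $\mathfrak B_\Lambda$.

For aligned $\phi$, we have $(E,I)\dl\Not\phi$ iff $\Ont\cup\query^{\cup}_\phi(I)\cup\query^{\cap}_\phi(E)\not\models Q(\bm c)$~\cite[Propositions~1 and~3]{ky}.
This reduces to $\mathrm{CSP}(\mathfrak B_\emptyset)$ in the same way.
Thus consistency is always in $\Sigma_2^P$, and it is in NP if our condition holds.

Otherwise some $\mathrm{CSP}(\mathfrak B_\Lambda)$ is NP-complete, and we reduce from $\exists X\,\forall Y\,\neg\psi$.
From an assignment $T$ to $X$, one can compute in polynomial time an instance that maps to $\mathfrak B_\Lambda$ iff $\psi$ is satisfiable under $T$.
Pad these instances with unconstrained elements so that they share one domain.
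They are then computed from $T$ by a circuit that can be built in polynomial time.

The program guesses $T$ as in Proposition~\ref{prop:hard} and evaluates the circuit by acyclic rules.
A DL-atom $\phi$ passes the resulting instance to the ontology through $\uplus$ and $\um$.
For each implication in $\Lambda$, it also has a new predicate $q$, with inputs $A\im p$ replaced accordingly: $A\im q,\ B\uplus q$ for $A\to B$, and $A\im q,\ B\um q$ for $A\to\neg B$.
Its query is about a new constant, and is a concept literal that is false in some element of $\mathfrak B_\Lambda$.
Add the rules $\ok\leftarrow\phi$ and $\leftarrow\Not\ok$, and the rule $q(e)\leftarrow\ok$ for every such $q$ and every constant $e$.

As in Proposition~\ref{prop:hard}, the guess $T$ yields an answer set iff $\phi$ holds on the range in which just $\ok$ and the atoms $q(e)$ are undecided.
By Proposition~\ref{prop:links}, this happens iff the instance has no homomorphism to $\mathfrak B_\Lambda$, that is, iff $\forall Y\,\neg\psi$ holds under $T$.
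\end{proof}

\subsection{A Reduct-Based Translation}\label{sec:reduct}

In a program without $\im$, every DL-atom is monotone.
A range $(E,J)$ then satisfies a positive literal iff $E$ does, and a negative literal iff $J$ does.
So $J$ is a well-supported answer set iff it is the least model of the \emph{reduct}, which deletes the rules with a negative literal false in $J$ and then deletes all negative literals.
These are also the strong answer sets of Eiter et al.~\cite{eiter}.
We now express Lemmas~\ref{lem:pos} and~\ref{lem:neg} by rules without $\im$.

Let $\ell$ be a literal $\phi$ or $\Not\phi$ of $\Prog$ such that $\phi$ contains $\im$.
Replace $\ell$ by a fresh atom $h_\ell$.
For each $\alpha\in\At$, treat $\bar\alpha$ as a fresh program atom and add $\bar\alpha\leftarrow\Not\alpha$.

We store sets of signed atoms in \emph{registers}, separate for each $\ell$.
A register $w$ has fresh predicates $p_w$ and $\bar p_w$ for each input predicate $p$.
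For $\alpha=p(\e)$, write $[\alpha]_w$ for $p_w(\e)$ and $[\bar\alpha]_w$ for $\bar p_w(\e)$.
Obtain $\phi_w$ from $\phi$ by replacing $S\uplus p$, $S\um p$ and $S\im p$ with $S\uplus p_w$, $S\um p_w$ and $S\um\bar p_w$, respectively.
If $w$ stores $X$, then $\phi_w$ is true iff $\Ont\cup\test(X)$ is unsatisfiable.

For $\ell=\phi$, we use a register $\lambda$ for each signed atom and a register $\lambda\mu$ for each pair of signed atoms.
For all signed atoms $\lambda,\mu,\nu$, all $\alpha\in\At$ and all these registers $w$, we add the following rules, in which the atoms $r_w$ are fresh:
\begin{align*}
[\lambda]_\lambda&\leftarrow & [\nu]_\lambda&\leftarrow\nu & [\bar\mu]_\lambda&\leftarrow r_{\lambda\mu}\\
[\mu]_{\lambda\mu}&\leftarrow & [\nu]_{\lambda\mu}&\leftarrow[\nu]_\lambda\\
r_w&\leftarrow\phi_w & r_w&\leftarrow[\alpha]_w,[\bar\alpha]_w & h_\ell&\leftarrow r_\alpha,r_{\bar\alpha}.
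\end{align*}

For $\ell=\Not\phi$, we use a register and a fresh atom $g_D$ for each $D\subseteq\At$ with $|D|\le2$.
For all $\alpha\in\At\setminus D$ and $\delta\in D$, we add
\begin{align*}
[\alpha]_D&\leftarrow\Not\bar\alpha & [\bar\alpha]_D&\leftarrow\Not\alpha & [\bar\delta]_D&\leftarrow\\
g_D&\leftarrow\Not\phi_D & g_D&\leftarrow\delta.
\end{align*}
We also add one rule with head $h_\ell$ whose body lists all the atoms $g_D$.

Call the resulting program $\tau(\Prog)$.
The translation is \emph{modular}: the rules for $\ell$ depend only on $\ell$ and the set of constants.
It adds no constants and never consults the ontology.

\begin{theorem}\label{thm:translation}
Let $\Prog$ be a ground program over a Horn or Krom ontology $\Ont$.
The program $\tau(\Prog)$ over $\Ont$ contains no $\im$ and is computable in polynomial time.
The map $J\mapsto J\cap\HB$, where $\HB$ is the Herbrand base of $\Prog$, is a bijection from the answer sets of $\tau(\Prog)$ to the well-supported answer sets of $\Prog$.
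\end{theorem}
\begin{proof}
Only the last claim needs proof.
Call the atoms $\bar\alpha$ and $[\nu]_D$ \emph{static}.
Their rules have no positive body.
In an answer set $J$ with $J\cap\HB=I$, the atom $\bar\alpha$ is therefore true iff $\alpha\notin I$, and register $D$ stores $X(I\setminus D,I\setminus D)$.
These values and $I$ determine every negative literal of $\tau(\Prog)$.
So the reduct is a positive program $\mathcal R_I$ that depends only on $I$.

For any range $(E,I)$, let $M(E,I)$ be the least extension of $E$ by fresh atoms that satisfies the added rules of $\mathcal R_I$.
Its static atoms have the values just described.
For a positive literal, register $\lambda\mu$ stores the contents of register $\lambda$ together with $\mu$, and $r_w$ holds iff the set stored in $w$ is refuted.
By minimality, register $\lambda$ stores $\cl(X(E,I)\cup\{\lambda\})$.
For a negative literal, $g_D$ holds iff $D\cap E\ne\emptyset$ or $I\setminus D\ndl\phi$.
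Lemmas~\ref{lem:pos} and~\ref{lem:neg} thus give
\[
h_\ell\in M(E,I)\quad\text{iff}\quad(E,I)\dl\ell.
\]

Consequently, if $\Gamma_\Prog(E,I)\subseteq E$, then $M(E,I)$ is a model of $\mathcal R_I$.
Conversely, any model $N$ of $\mathcal R_I$ with $N\cap\HB=E\subseteq I$ contains $M(E,I)$, and so $\Gamma_\Prog(E,I)\subseteq E$.
Hence the least model of $\mathcal R_I$ meets $\HB$ in $I$ iff $I$ is the only set $E\subseteq I$ with $\Gamma_\Prog(E,I)\subseteq E$.
In that case the least model is $M(I,I)$, whose reduct is $\mathcal R_I$.
So the answer sets of $\tau(\Prog)$ are exactly the sets $M(I,I)$ for well-supported answer sets $I$.
\end{proof}

The bound semantics of~\cite{ky} replaces $\Gamma_\Prog$ by a monotone operator $\Gamma^{\wedge}_\Prog$.
It evaluates $\phi$ on the intersection, and $\Not\phi$ on the union, of the sets $\query_\phi(F)$ in a range.
It has a simpler, non-modular translation.

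\begin{proposition}\label{prop:bound}
Over any ontology, a ground program can be translated in polynomial time into a program without $\im$ whose answer sets correspond one-to-one to the bound answer sets of the original.
\end{proposition}
\begin{proof}
Guess $I$ by the rules $\alpha\leftarrow\Not\bar\alpha$ and $\bar\alpha\leftarrow\Not\alpha$ for $\alpha\in\HB$.
By~\cite[Proposition~3]{ky}, the union over a range $(E,I)$ is $\query^{\cup}_\phi(I)\cup\query^{\cap}_\phi(E)$.
The intersection is $\query^{\cup}_\phi(E)\cup\query^{\cap}_\phi(I)$ together with a set of assertions that does not depend on the range.
Given predicates for $E$, $I$ and their complements, each test is therefore a single DL-literal without $\im$.

Stratified rules over fresh copies of $\HB$ can thus compute $E_0=\emptyset$ and $E_{i+1}=\Gamma^{\wedge}_\Prog(E_i,I)$ for $i\le|\HB|$, as long as $E_i\subseteq I$.
Add constraints requiring $E_i\subseteq I$ for all these sets, and requiring the last one to equal $I$.
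Each guess has a unique extension to the stratified rules.
This extension passes the constraints iff $I$ is the least fixpoint of $\Gamma^{\wedge}_\Prog(\cdot,I)$.
\end{proof}

We use two results of Motik and Rosati~\cite{mr}.
First, DL programs without $\im$ have a polynomial translation into their hybrid MKNF formalism that preserves the existence of strong answer sets (Theorem~7.6 there; according to~\cite{default}, the correspondence is one-to-one).
Second, satisfiability of DL-safe hybrid MKNF knowledge bases, even with disjunctive rules, has data complexity in $\Sigma_2^P$ if entailment in the underlying logic has data complexity in coNP.
We combine the first result with Theorem~\ref{thm:translation} and Proposition~\ref{prop:bound}, and the second with Corollary~\ref{cor:alc}.

\begin{corollary}\label{cor:mknf}\leavevmode
\begin{enumerate}
\item Ground DL programs have a polynomial, consistency-preserving translation into hybrid MKNF under the bound semantics for all ontologies, and under the well-supported semantics for Horn and Krom ontologies.
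\item Unless $\Sigma_2^P=\Sigma_3^P$, some fixed rules over a fixed $\ALC$ ontology have, under the well-supported semantics, no consistency-preserving translation of the following kind: a fixed DL-safe hybrid MKNF knowledge base over a logic with coNP data complexity, extended by facts computed from the data in polynomial time.
\end{enumerate}
\end{corollary}

\section{Discussion}\label{sec:discussion}

We have shown that, among tractable standard languages, well-supportedness stays in NP for the Horn and Krom ontologies and is $\Sigma_2^P$-complete otherwise.
Hardness thus needs two things at once: an unaligned DL-atom, by Killen and You's result, and an ontology that is neither Horn nor Krom.
For the logics behind the OWL~2 profiles, neither complexity nor the lack of a reduct is a reason to abandon Shen's semantics.
Killen and You also argue for the bound semantics on conceptual grounds, and our results leave that argument untouched.

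The general $\Sigma_2^P$ bound goes back to Anti\'c et al.~\cite{antic}, who work with the arbitrary external atoms of HEX programs.
Shen et al.~\cite{shen14} study combined complexity over very expressive logics, where ontology reasoning dominates the cost of ranges.
Wang et al.~\cite{default,eliminating} eliminate $\im$ under the original semantics.
They also embed Shen's weak variant into default logic, and the strong variant when no nonmonotonic DL-atom is negated~\cite{default}.
Theorem~\ref{thm:translation} allows such negated atoms over Horn and Krom ontologies.
Alviano and Faber~\cite{af} draw an analogous boundary for the FLP semantics, in terms of the convexity of individual atoms.

Our three classes of ontologies are modeled on Schaefer's classes of Boolean relations~\cite{schaefer}.
The procedure in Lemma~\ref{lem:pos} is failed-literal propagation from satisfiability solving, with the ontology as an oracle.
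The classification of single ontologies through constraint satisfaction is due to Lutz and Wolter~\cite{lw} and Bienvenu et al.~\cite{bclw} for query answering.
Proposition~\ref{prop:links} is what lets their method reach the well-supported semantics.

Some cases remain open.
Theorem~\ref{thm:single} does not cover unaligned DL-atoms under $\mathbf{not}$, whose range tests are quantified constraint problems.
Our lower bounds assume locality, so they do not classify languages with nominals or the universal role, although Theorem~\ref{thm:np} applies to them.
Finally, $\tau$ uses a number of predicates that grows with the data.
We do not know whether a translation at the level of non-ground rules exists for all Horn and Krom ontologies.

\end{document}
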